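\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\newcommand{\A}{{\cal A}}
\newcommand{\D}{{\cal D}}
\newcommand{\real}{\mathbb R}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Super Greedy Algorithms up to the Critical Coherence\thanks{\it Math Subject Classifications. primary: 41A65; secondary: 41A25, 41A46.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Weak Super Greedy Algorithm projects the residual onto the span of $s$ greedily chosen dictionary elements. Liu and Temlyakov estimated its error for dictionaries of coherence $M\le 1/(2s)$. We ask what happens for larger $M$. For $s\ge2$ we prove that the algorithm converges for all $M$-coherent dictionaries if and only if $M<1/(s-1)$. At the critical value it can diverge on a combination of two dictionary elements. For $1/(2s-1)<M<1/(s-1)$ we show that, in the worst case, the super greedy step acts as an additional weakness factor $2\sqrt{\mu(1-\mu)}$, where $\mu=sM/(1+M)$. This gives the worst-case exponent of convergence on $A_1(\D)$ up to a factor $1+O(1/s)$, uniformly in $M$, and gives it exactly for an explicit set of values of $M$.
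\end{abstract}

\section{Introduction. Rate of convergence}

This paper concerns an algorithm of Liu and Temlyakov \cite{LT2}. They showed that for an incoherent dictionary one may take several elements at each step of the Weak Greedy Algorithm. We study how far the number of these elements can be increased and what the increase costs.

We begin with the notation. Let $H$ be a real Hilbert space. A dictionary is a set $\D\subset H$ of unit vectors with dense span. It is $M$-coherent if $|\ip{\varphi}{\psi}|\le M$ for all distinct $\varphi,\psi\in\D$. By $\A_1(\D,B)$ we denote the closure of the set of finite sums $\sum c_jg_j$ with $g_j\in\D$ and $\sum|c_j|\le B$, and $A_1(\D):=\A_1(\D,1)$. Fix a natural number $s$ and $t\in(0,1]$.

\medskip
{\bf WSGA($s,t$).} Put $f_0:=f$. For $m=1,2,\dots$ do the following.
\begin{itemize}
\item[(1)] Choose a set $\Phi_m\subset\D$ of $s$ elements such that
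$$
\min_{\varphi\in\Phi_m}|\ip{f_{m-1}}{\varphi}|\ge t\sup_{g\in\D\setminus\Phi_m}|\ip{f_{m-1}}{g}|.
$$
\item[(2)] Let $p_m$ be the orthogonal projection of $f_{m-1}$ onto $\spn\Phi_m$. The new residual is $f_m:=f_{m-1}-p_m$, and the approximant is $f-f_m$.
\end{itemize}
Any sequence of such choices is called a realization. For $s=1$ this is the Weak Greedy Algorithm WGA($t$), and for $s=t=1$ it is the Pure Greedy Algorithm (PGA).

The proof in \cite{LT2} regards the WSGA($s,t$) as the WGA($rt$) for a larger dictionary. Together with the estimate for the WGA from \cite{T} (see also \cite{ST}) it gives, for $M\le1/(2s)$ and $f\in A_1(\D)$,
\begin{equation}\label{old}
\|f_m\|\le C(t)s^{-1/2}m^{-\frac{rt}{2(2+rt)}},\qquad r:=\Big(\frac{1-Ms}{1+Ms}\Big)^{1/2}.
\end{equation}
The authors of \cite{LT2} point out that the extra weakness $r$ is present even for $t=1$. The formula for $r$ degenerates as $Ms\to1$. This leads to the following question.

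\medskip
{\bf Problem.} Does the choice of $s$ elements at a time really act as a weakness? If it does, how large is this weakness, and does it eventually destroy convergence?
\medskip

We have not found this problem in the literature. The other work on super greedy algorithms known to us treats orthogonal or rescaled versions, see, for instance, \cite{LT1,FLX,Z}.

To measure weakness we use the following scale. For $0\le p\le6/5$ put
\begin{equation}\label{Theta}
\Theta(p):=p\min_{q\ge1}\big(q-1+q^{-1-p}\big).
\end{equation}
The minimum is attained at $q=q(p):=(1+p)^{1/(2+p)}$. We have $\Theta(0)=0$, $\Theta(p)<p$ for $p>0$, $1<\Theta(6/5)<1.04$, and $\Theta'(p)=q-1+q^{-1-p}(1-p\ln q)>0$. For $\kappa\in[0,1]$ define
$$
\alpha(\kappa):=\frac{p}{2(2+p)},\qquad\text{where}\quad\Theta(p)=\kappa .
$$
This is a smooth function with positive derivative, $\alpha(0)=0$ and $\alpha'(0)=1/4$. The number $\alpha(1)=0.182\dots$ is the worst-case exponent of the PGA on $A_1(\D)$. The upper estimate of the error is due to Sil'nichenko \cite{S}, who improved on \cite{DT,KT}. The lower estimate is due to Klusowski and Siegel \cite{KS}, who improved on \cite{LiT,L}.

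From now on $s\ge2$. We denote
$$
K:=1+\frac1M,\qquad\mu:=\frac sK,\qquad
\theta(\mu):=\begin{cases}1,&0<\mu\le1/2,\\ 2\sqrt{\mu(1-\mu)},&1/2\le\mu<1.\end{cases}
$$
The value $\mu=1/2$ corresponds to $M=1/(2s-1)$, and $\mu=1$ corresponds to $M=1/(s-1)$. Our main interest is in the range between them. We prove two theorems on the rate of convergence.

\begin{thm}\label{upper}
Let $\mu_0\in[1/2,1)$, $t\in(0,1]$ and $0<a<\alpha(t\theta(\mu_0))$. Let $\D$ be $M$-coherent and let $s\ge2$ be such that $\mu\le\mu_0$. Then for $f\in A_1(\D)$ every realization of the WSGA($s,t$) satisfies
$$
\|f_m\|\le C(a,\mu_0,t)\,s^{-1/2}m^{-a},\qquad m=1,2,\dots
$$
\end{thm}

\begin{thm}\label{lower}
Let $s\ge2$ and $0<M<1/(s-1)$. There is a number $\theta_s=\theta_s(M)$,
$$
\theta(\mu)\le\theta_s\le\min\{1,(1+10/s)\theta(\mu)\},
$$
with the following property. For any $t\in(0,1]$ and $a>\alpha(t\theta_s)$ there are an $M$-coherent dictionary $\D$ in $\ell_2$, an element $f\in A_1(\D)$ and a realization of the WSGA($s,t$) such that
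$$
\|f_m\|\ge c\,m^{-a},\qquad m=1,2,\dots,\qquad c=c(a,s,M,t)>0.
$$
One can take $\theta_s=\theta(\mu)$ if $M\le1/(2s-1)$, and also if
\begin{equation}\label{grid}
M=\frac{s}{s^2-s+n^2}\quad\text{for an integer } n,\quad 0<n<s,\quad n\equiv s\pmod 2.
\end{equation}
\end{thm}

Consider the supremum of $\|f_m\|$ over all $M$-coherent dictionaries, all $f\in A_1(\D)$ and all realizations. Let $\sigma(s,M,t)$ be the least upper bound of those $a$ for which this supremum is $O(m^{-a})$. The two theorems and the properties of $\alpha$ give the following.

\begin{cor}\label{exponent}
For $s\ge2$, $0<M<1/(s-1)$ and $t\in(0,1]$ we have
$$
\alpha(t\theta(\mu))\le\sigma(s,M,t)\le(1+C/s)\,\alpha(t\theta(\mu))
$$
with an absolute constant $C$. In particular, $\sigma(s,M,t)\asymp t\sqrt{1-M(s-1)}$ with absolute constants. For $M\le1/(2s-1)$ we have $\sigma(s,M,t)=\alpha(t)$, and for $M$ of the form (\ref{grid}) we have
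$$
\sigma(s,M,t)=\alpha\Big(\frac{2snt}{s^2+n^2}\Big).
$$
\end{cor}

Thus the super greedy step does act as a weakness. For each fixed $\mu\in(1/2,1)$ and large $s$ the exponent is strictly less than $\alpha(t)$, and for each $s$ it tends to zero as $M\to1/(s-1)$. The size of the weakness is described by $\theta(\mu)$ rather than by $r$.

For illustration let $t=1$. At $M=1/(2s)$ the exponent in (\ref{old}) is about $0.112$, while $\sigma=0.182\dots$ At $M=1/s$ the number $r$ vanishes, but the algorithm still converges at a polynomial rate. If $s$ is a perfect square, then (\ref{grid}) holds with $n=\sqrt s$, and
$$
\sigma(s,1/s,1)=\alpha\Big(\frac{2\sqrt s}{s+1}\Big)\sim\frac1{2\sqrt s},\qquad s\to\infty.
$$
For instance, $\sigma(4,1/4,1)=\alpha(4/5)\approx0.153$.

For fixed $s$ and $M\in(1/(2s-1),1/(s-1))$ outside (\ref{grid}) we do not find the exact value of $\sigma$. We also make no claim about the error bound at $a=\sigma$.

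\section{Critical coherence. Bessel dictionaries}

Below the critical value the algorithm converges on the whole space. This follows from the reduction used in \cite{LT2}.

\begin{prop}\label{conv}
Let $\D$ be $M$-coherent with $M<1/(s-1)$. Then $\|f_m\|\to0$ for every $f\in H$ and every realization of the WSGA($s,t$).
\end{prop}
\begin{proof}
Since $1-(s-1)M=(1+M)(1-\mu)$, the Gram matrix of any $s$ distinct elements of $\D$ has its spectrum in $[1-\mu,2]$. Let $\D^s$ consist of all unit vectors that are combinations of $s$ elements of $\D$. By step (1), for $g\in\D^s$
$$
\ip{f_{m-1}}{g}^2\le\frac1{t^2(1-\mu)}\sum_{\varphi\in\Phi_m}\ip{f_{m-1}}{\varphi}^2\le\frac{2\|p_m\|^2}{t^2(1-\mu)}.
$$
So we have a realization of the WGA for $\D^s$ with a constant positive weakness parameter. Every such realization converges \cite{T}.
\end{proof}

For an orthogonal algorithm with thresholding, Liu and Temlyakov replaced incoherence by the following weaker condition.

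\begin{defn}
A dictionary is $(N,\beta)$-Bessel if for any distinct $\psi_1,\dots,\psi_N\in\D$ the orthogonal projection $P$ onto their span satisfies $\|Pf\|^2\ge\beta\sum_{i}\ip{f}{\psi_i}^2$ for all $f\in H$.
\end{defn}

Under this condition a step with $N$ elements reduces $\|f_m\|^2$ by a fixed part of the sum of the squared inner products. One might expect it to be sufficient for the WSGA as well. It is not sufficient even for convergence.

\begin{thm}\label{div}
Let $s\ge2$ and $t\in(0,1]$. There are a $1/(s-1)$-coherent dictionary $\D$ in $\ell_2$, which is $(N,1/3)$-Bessel for all $N$, and a combination $f\in A_1(\D)$ of two elements of $\D$ with the following property. The WSGA($s,t$) applied to $f$ has exactly one realization, and $\inf_m\|f_m\|>0$.
\end{thm}

\begin{cor}
Let $s\ge2$ and $t\in(0,1]$. The WSGA($s,t$) converges for all $M$-coherent dictionaries in $\ell_2$ and all $f\in\ell_2$ if and only if $M<1/(s-1)$.
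\end{cor}

The PGA converges for every dictionary. Also, for $s\ge5$ the coherence in Theorem \ref{div} is less than $1/3$, so the Orthogonal Greedy Algorithm recovers the same $f$ exactly in two steps \cite{Tr}.

\section{Proofs}

We start with the upper estimate. As in \cite{DT}, we compare the decrease of $\|f_m\|^2$ with the growth of the $\ell_1$ norm of the coefficients. A new difficulty is that step (1) does not bound the inner products of $f_{m-1}$ with the chosen elements. Two observations overcome it. By incoherence, one element carries essentially at most $1/K$ of the coefficient mass of a residual. Also, a chosen element is orthogonal to the next residual, so a loss at one step is repaid at the next. The following lemma keeps account of this. We write $\av$ for the arithmetic mean over $i=1,\dots,s$.

\begin{lem}\label{scalar}
Let $1/2\le\mu<1$, $k:=1/\mu$ and $\theta:=\theta(\mu)$. Suppose that $x,y,w\in\real^s$ satisfy
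$$
x_i\ge0,\qquad\av x=k,\qquad|y_i-x_i|\le1,\qquad0\le w_i\le1.
$$
Put $\rho:=\min|y_i|$ and $v:=\av w$. If $0\le v'\le k-v$ and
\begin{equation}\label{hyp}
0\le kN\le\av(w|y|)+\rho(k-v-v'),
\end{equation}
then
$$
\av(xy)\ge\theta kN+\mu^2N^2(v'-v).
$$
\end{lem}
\begin{proof}
Put $n:=\mu N$. Note that $y_i\ge-1$, that $\theta k=2\sqrt{k-1}$, and that for any $z\in\real^s$
\begin{equation}\label{young}
2n\av(wz)\le\av z^2+n^2v.
\end{equation}

First let $\rho\le1$. Write $|y_i|=u_i+z_i$ with $u_i:=\min(|y_i|,1)\ge\rho$ and $z_i:=(y_i-1)_+$. We have $x_iy_i-x_i+1\ge u_i^2+z_i^2$. Indeed, for $y_i\le1$ the difference equals $(1-y_i)(y_i-x_i+1)$, and for $y_i>1$ it equals $(y_i-1)(x_i-y_i+1)$. Hence
\begin{equation}\label{sq}
\av(xy)\ge k-1+\av u^2+\av z^2.
\end{equation}
Next, $\rho^2(k-v-v')\le\av((k-w)u^2)$. Therefore the inequalities $2Nu_i\le u_i^2+N^2$ and $2N\rho\le\rho^2+N^2$ give
$$
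2N\big(\av(wu)+\rho(k-v-v')\big)\le k\av u^2+N^2(k-v').
$$
We divide by $k$, add (\ref{young}) and use (\ref{hyp}). Since $N^2/k\ge n^2$, we obtain
$$
\av u^2+\av z^2\ge N^2+n^2(v'-v).
$$
It remains to apply (\ref{sq}) and $k-1+N^2\ge\theta kN$.

Now let $\rho>1$. Then all $y_i\ge\rho$, so $\rho\le\av y\le k+1$. Also $x_i\ge y_i-\rho$. Put $T:=\av(w(y-\rho))\ge0$. By (\ref{hyp}) and (\ref{young}),
$$
T\ge k(N-\rho)+\rho v',\qquad
\av(xy)\ge k\rho+\av(y-\rho)^2\ge k\rho+2nT-n^2v.
$$
So it suffices to show that $k\rho+2nT\ge\theta kN+n^2v'$. If $N\ge\rho$, then $2n\ge1$ and $T\ge Nv'\ge nv'$, whence
$$
k\rho+2nT\ge kN+\rho v'+(2n-1)nv'\ge kN+n^2v'.
$$
If $\xi:=N/\rho<1$, then $2n\ge n^2/\rho$, whence
$$
k\rho+2nT\ge k\rho\big(1-\rho\mu^2\xi^2(1-\xi)\big)+n^2v'.
$$
Here $\rho\mu^2\le2\mu$ and $2\xi^2\le1+\xi$. Thus the expression in parentheses is at least $1-\mu+\mu\xi^2\ge\theta\xi$.
\end{proof}

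The next lemma converts a comparison of residuals at two different times into a rate. Such a refinement of the method of \cite{DT} goes back to \cite{KT,S}.

\begin{lem}\label{delay}
Let $0<p\le6/5$, $q:=q(p)$ and $B_0>0$. Let $A\ge0$ be nonincreasing and locally absolutely continuous on $[B_0,\infty)$, and suppose that almost everywhere
\begin{equation}\label{ode}
\Theta(p)A(B)\le-B\big((q-1)A'(B)+A'(qB)\big).
\end{equation}
Then $A(B)\le C(p)A(B_0)(B_0/B)^p$.
\end{lem}
\begin{proof}
Put $J(X):=\int_{B_0}^XA(B)B^{p-1}dB$ and $J_0:=B_0^pA(B_0)$. Integration by parts gives
$$
-\int_{B_0}^XB^pA'(B)\,dB=J_0-X^pA(X)+pJ(X).
$$
By a change of variable and the monotonicity of $A$,
\begin{align*}
-q^{1+p}\int_{B_0}^XB^pA'(qB)\,dB&\le J_0+pJ(qX)\\
&\le J_0+pJ(X)+(q^p-1)X^pA(X).
\end{align*}
Multiply (\ref{ode}) by $B^{p-1}$ and integrate. By (\ref{Theta}) the terms with $J(X)$ cancel, and
$$
\big(q-1-(1-q^{-p})/q\big)X^pA(X)\le J_0.
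$$
The factor on the left is positive, because $1-q^{-p}\le p(q-1)$ and $p<q$. The last inequality is clear for $p\le1$, and for $1\le p\le6/5$ we have $q\ge2^{5/16}>6/5$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{upper}.} Increasing $M$, we may assume that $\mu=\mu_0$. Then $s<K\le2s$ and $M\le2/s$. We write $\theta:=\theta(\mu)$. All constants in this proof depend only on $a,\mu,t$.

At step $m$ write $\Phi_m=\{\varphi_1,\dots,\varphi_s\}$, $p_m=\sum c_i\varphi_i$ and $b_i:=\ip{f_{m-1}}{\varphi_i}$. Then $b=Gc$, where $G$ is the Gram matrix of $\Phi_m$. Denote
$$
E_m:=\|p_m\|^2=\sum b_ic_i,\qquad\ell_m:=\sum|c_i|,\qquad\rho_m:=\min|b_i|.
$$
The spectrum of $G$ lies in $[1-\mu,2]$. From this and from diagonal dominance,
\begin{equation}\label{gram}
\sum b_i^2\le2E_m,\qquad(1-\mu)\ell_m^2\le sE_m,\qquad(1-\mu)\ell_m\le\sum|b_i|.
\end{equation}

Consider the first step. For each $g\in\D$ we have $\sum_i|\ip{g}{\varphi_i}|\le2$. Hence $\sum|b_i|\le2$, $\rho_1\le2/s$ and $\ell_1\le2/(1-\mu)$. Since $f_1\perp\Phi_1$,
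\begin{equation}\label{first}
\|f_1\|^2=\ip{f_1}{f}\le\sup_{g\in\D}|\ip{f_1}{g}|\le\rho_1/t+M\ell_1\le C/s.
\end{equation}

We call a finitely supported function $w:\D\to[0,1]$ a weight if $\sum w(g)\le K$. We write $w(\Phi)$ for its sum over $\Phi$, and put
$$
S_m(w):=K^{-1}\sum_gw(g)|\ip{f_{m-1}}{g}|.
$$
We claim that for $m\ge2$ and $0\le N\le tS_m(w)$
\begin{equation}\label{step}
sN^2\le2E_m,\qquad
E_m\ge\theta N\ell_m+\frac{\mu^2N^2}{1+M}\big(w(\Phi_{m-1})-w(\Phi_m)\big).
\end{equation}
Indeed, let $w_i:=w(\varphi_i)$ if $\varphi_i\notin\Phi_{m-1}$ and $w_i:=0$ otherwise. Let $v:=\av w_i\le w(\Phi_m)/s$, $v':=w(\Phi_{m-1})/s$ and $k:=K/s$. Then $v+v'\le k$. The relation $f_{m-1}\perp\Phi_{m-1}$ and step (1) give
$$
kN\le\av(w_i|b_i|)+\rho_m(k-v-v')\le k\av|b_i|.
$$
With (\ref{gram}) this proves the first inequality in (\ref{step}). If $\ell_m=0$, then $N=0$ and the second one is trivial. Otherwise put $\lambda:=M\ell_m$, take signs $\epsilon_i$ with $c_i=\epsilon_i|c_i|$, and define
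$$
x_i:=(1+M)|c_i|/\lambda,\qquad y_i:=\epsilon_ib_i/\lambda.
$$
Then $\av x=k$ and $E_m=s\lambda^2\av(xy)/(1+M)$. The inequality $\big|\epsilon_ib_i-|c_i|\big|\le\lambda-M|c_i|$ implies $|y_i-x_i|\le1$. Lemma \ref{scalar}, applied with $N/\lambda$ in place of $N$, completes the proof of (\ref{step}).

We now collect the steps in groups of length $L$, to be chosen below. For $j\ge0$ put
$$
W_j:=\{jL+2,\dots,(j+1)L+1\},\qquad h_j:=f_{jL+1},\qquad A_j:=\|h_j\|^2,
$$
$$
D_j:=A_j-A_{j+1}=\sum_{m\in W_j}E_m,\qquad V_j:=\sum_{m\in W_j}\ell_m,\qquad
R_j:=\sup_w\min_{m\in W_j}S_m(w).
$$
Sum (\ref{step}) over $m\in W_j$ with $N=t\min_{W_j}S_m(w)$. The last terms telescope, and we get $sN^2\le2D_j/L$ and $\theta NV_j\le D_j+sN^2$. Taking the supremum over $w$ and using (\ref{gram}), we obtain
\begin{equation}\label{group}
t\theta R_jV_j\le\Big(1+\frac2L\Big)D_j,\qquad
R_j^2\le\frac{2D_j}{t^2s},\qquad V_j^2\le\frac{sLD_j}{1-\mu}.
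\end{equation}

Next we show that
\begin{equation}\label{dual}
|\ip{h_j}{u}|\le R_jB+(\sqrt L+5/t)\sqrt{D_j}\,\|u\|,\qquad u\in\A_1(\D,B).
\end{equation}
By continuity we may assume that $u=\sum X_gg$ is a finite sum with $\sum|X_g|\le B$, $B>0$. Incoherence gives $(1+M)|X_g|\le MB+|\ip{u}{g}|$, so
$$
|X_g|\le B/K+|\ip{u}{g}|.
$$
The function $w(g):=\min(1,K|X_g|/B)$ is a weight. Take $m\in W_j$ with $S_m(w)\le R_j$. The set $Q:=\{g:|X_g|>B/K\}$ has fewer than $K\le2s$ elements, and
$$
|\ip{f_{m-1}}{u}|\le R_jB+\sum_{g\in Q}|\ip{u}{g}|\,|\ip{f_{m-1}}{g}|.
$$
The Gram matrix of $Q$ has norm at most $1+MK\le3$. Hence $\sum_Q\ip{u}{g}^2\le3\|u\|^2$. Also
$$
\sum_Q\ip{f_{m-1}}{g}^2\le\sum b_i^2+2s\rho_m^2/t^2\le6E_m/t^2.
$$
Since $\|h_j-f_{m-1}\|\le\sqrt{LD_j}$, the Cauchy--Schwarz inequality gives (\ref{dual}).

Define $\kappa<t\theta$ by $\alpha(\kappa)=a$. Let $\Theta(p)=\kappa$ and $q:=q(p)$, and fix $\kappa'\in(\kappa,t\theta)$. Choose $L$ and then $\eta>0$ so that
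$$
\frac{1+2/L}{t\theta}+\eta\Big(\frac L{1-\mu}\Big)^{1/2}\le\frac1{\kappa'}.
$$
Take a constant $B_0\ge1+2/(1-\mu)$, to be increased below, and put
$$
\tilde R_j:=R_j+\eta\sqrt{D_j/s},\qquad B_{j+1}:=B_j+\frac{D_j}{\kappa'\tilde R_j}.
$$
If $D_j=0$, we put $B_{j+1}:=B_j$. By (\ref{group}) and (\ref{first}),
$$
V_j\le B_{j+1}-B_j\le C_1,\qquad\tilde R_j\le C\sqrt{D_j/s}.
$$
Thus $h_j\in\A_1(\D,B_j)$, and $h_j-h_l\in\A_1(\D,B_l-B_j)$ for $l\ge j$. All these elements have norm at most $Cs^{-1/2}$. So (\ref{dual}) gives, after we increase $C_1$,
\begin{equation}\label{two}
A_j=\ip{h_j}{h_j-h_l}+\ip{h_l}{h_j}\le\tilde R_j(B_l-B_j+C_1)+\tilde R_l(B_j+C_1).
\end{equation}
The constant $C_1$ does not depend on $B_0$. The case $l=j$ yields
\begin{equation}\label{one}
A_j\le CB_j\sqrt{D_j/s}.
\end{equation}

Let $A(B)$ be the piecewise linear function with $A(B_j)=A_j$. Its slope on $(B_j,B_{j+1})$ is $-\kappa'\tilde R_j$. If $B_\infty:=\lim B_j$ is finite, then $A_j\to0$ by (\ref{one}), and we extend $A$ by zero. For $B\in(B_j,B_{j+1})$ and $qB\in(B_l,B_{l+1})$ we get from (\ref{two})
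$$
\kappa'A(B)\le-A'(B)\big((q-1)B+2C_1\big)-A'(qB)(B+C_1).
$$
For $qB>B_\infty$ the same inequality follows by letting $l\to\infty$. Since $\kappa'>\kappa$, it implies (\ref{ode}) if $B_0$ is a large enough constant.

Put $Y_j:=sA_j$. Lemma \ref{delay} and (\ref{first}) give $Y_j\le CB_j^{-p}$. Then by (\ref{one})
$$
Y_j-Y_{j+1}=sD_j\ge cY_j^2B_j^{-2}\ge c'Y_j^{2+2/p}.
$$
Hence $Y_{j+1}^{-1-2/p}\ge Y_j^{-1-2/p}+c'$ as long as $Y_{j+1}>0$. It follows that $Y_j\le C(j+1)^{-p/(2+p)}=C(j+1)^{-2a}$. Since $\|f_m\|$ is nonincreasing, Theorem \ref{upper} is proved. \hfill$\Box$

\bigskip
We turn to the lower estimate. As in \cite{LiT,L,KS}, we prescribe the residuals, build a dictionary that produces them, and add a few elements to put the starting point in $\A_1(\D,B)$. We define the residuals through their inner products. We then split each increment into $s$ elements with mutual inner products $-M$.

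\begin{lem}\label{kernel}
Let $0<\kappa\le1$ and $0<p\le6/5$ satisfy $\Theta(p)>\kappa$, and let $a:=p/(2(2+p))$. There are $\zeta>0$ and an even continuous positive definite function $\chi$ on $\real$, of class $C^1$ outside $0$, such that
\begin{itemize}
\item[(i)] $\chi(x)=e^{-a|x|}$ for $|x|\le\zeta$, and $|\chi(x)|\le Ce^{-|x|/2}$ for all $x$;
\item[(ii)] the function $T\chi(x):=e^{-x/2}(a\chi(x)-\chi'(x))/(2a)$ is uniformly continuous on $(-\infty,0)$ and on $(0,\infty)$, and
$$
\sup_{x\notin[0,\zeta/2]}|T\chi(x)|<1/\kappa.
$$
\end{itemize}
\end{lem}
\begin{proof}
Put $\Lambda:=1/\Theta(p)$, $\beta:=1/2-a=2a/p$ and $x_0:=\ln(1+p)$. Then $0.96<\Lambda<1/\kappa$, $\Lambda\ge1/p$ and $1-\beta<0.69$. Define
$$
\chi_0(x):=\begin{cases}(1+p\Lambda)e^{a|x|}-p\Lambda e^{|x|/2},&|x|\le x_0,\\ p\Lambda e^{-|x|/2},&|x|\ge x_0.\end{cases}
$$
Since $e^{\beta x_0}=q(p)$, the two expressions agree at $x_0$ by (\ref{Theta}). We have $T\chi_0=\Lambda$ on $(0,x_0)$ and $T\chi_0(x)=\Lambda e^{x_0-x}$ for $x>x_0$. In particular, $\chi_0$ is $C^1$ outside $0$. For any even $\chi$,
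\begin{equation}\label{refl}
T\chi(-x)=e^{x/2}\chi(x)-e^xT\chi(x).
\end{equation}
So $T\chi_0(-x)=-\Lambda$ for $x\ge x_0$. On $(0,x_0)$ the function
$$
T\chi_0(-x)=(1+p\Lambda)e^{(1-\beta)x}-(1+p)\Lambda e^x
$$
decreases from $1-\Lambda$ to $-\Lambda$. Thus $|T\chi_0|\le\Lambda$.

In the sense of distributions,
$$
\nu_0:=\chi_0/4-\chi_0''=2a(2\Lambda-1)\delta_0+\beta(1-\beta)(1+p\Lambda)e^{a|x|}\one_{[-x_0,x_0]}.
$$
Let $I(\xi)$ be the Fourier transform of the second term. We have $x_0<0.79$, $e^{ax_0}<1.16$ and $(\sin y)/y\ge-1/\pi$. Therefore
$$
\int_0^{x_0}e^{ax}\cos\xi x\,dx\ge-\frac{x_0}\pi-\frac{x_0(e^{ax_0}-1)}2>-0.32.
$$
Since $\beta(1+p\Lambda)\le4a\Lambda$, we get $I(\xi)\ge-1.8a\Lambda$ and
\begin{equation}\label{pos}
\hat\nu_0(\xi)=2a(2\Lambda-1)+I(\xi)\ge2a(1.1\Lambda-1)>0.
\end{equation}

It remains to correct $\chi_0$ near $0$. Let $\eta>0$ be small and put $\zeta:=\eta^2$. Below $o(1)$ refers to $\eta\to0$. Define
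$$
\psi(x):=\frac\eta3\Big(1-\frac{|x|}\eta\Big)_+^3,\qquad\chi_1:=\chi_0-\lambda\psi,
$$
where $\lambda$ is determined by the linear equation $\chi_1'(\zeta)=-a\chi_1(\zeta)$. Since $\chi_0'(0+)=a(1-2\Lambda)$, we have $\lambda=2a(\Lambda-1)+o(1)$. Let $\chi_2(x):=\chi_1(x)$ for $|x|\ge\zeta$, and $\chi_2(x):=\chi_1(\zeta)e^{a(\zeta-|x|)}$ for $|x|\le\zeta$. Then $\chi_2(0)=1+o(1)$. The function $\chi:=\chi_2/\chi_2(0)$ is $C^1$ outside $0$, satisfies (i), and has the uniform continuity required in (ii).

We have $\psi''=-2\delta_0+2\tau_\eta$, where $\tau_\eta(x):=\eta^{-1}(1-|x|/\eta)_+$. On $[-\zeta,\zeta]$ both measures $\chi_1/4-\chi_1''$ and $\chi_2/4-\chi_2''$ consist of an atom $2a+o(1)$ at $0$ and a density $O(1/\eta)$. So they differ by $o(1)$ in total variation. Hence the Fourier transform of $\chi_2/4-\chi_2''$ equals
$$
\big[2a+4a(\Lambda-1)\hat\tau_\eta(\xi)\big]+I(\xi)+o(1),
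$$
uniformly in $\xi$. Since $0\le\hat\tau_\eta\le1$, the bracket is at least $2a\min(1,2\Lambda-1)>0$. It tends to $2a(2\Lambda-1)$ uniformly on bounded sets. Together with (\ref{pos}) and $I(\pm\infty)=0$ this shows that $(1/4+\xi^2)\hat\chi_2(\xi)>0$ for all $\xi$ if $\eta$ is small. So $\chi$ is positive definite.

Finally we check the bound in (ii). For $|x|\ge\eta$ we have $|T\chi|\le\Lambda/\chi_2(0)$, which is less than $1/\kappa$ for small $\eta$. On $(0,\zeta]$ we have $T\chi(x)=e^{-(1-\beta)x}$. The function $T\psi$ decreases on $[\zeta,\eta]$, so there $T\chi$ varies monotonically from $e^{-(1-\beta)\zeta}$ to $\Lambda/\chi_2(0)$. On $[-\eta,0)$ the identity (\ref{refl}) now gives $|T\chi|\le|1-\Lambda|+o(1)<\Lambda$.
\end{proof}

Next we describe one step of the construction. Let $0<M<1/(s-1)$ and $\Delta:=K-s>0$. Let $G$ be the $s\times s$ matrix with $1$ on the diagonal and $-M$ elsewhere. With $\one:=(1,\dots,1)^T$ we have
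$$
(1+M)G^{-1}={\rm Id}+\one\one^T/\Delta.
$$
For $b\in\real^s$ with $n_b:=\sum b_i>0$ put
$$
c:=G^{-1}b,\qquad Q_b:=b^Tc,\qquad\theta_b:=Q_b/\textstyle\sum c_i,\qquad d:=b-\theta_b\one.
$$
Direct calculation gives $c^Td=0$ and
\begin{equation}\label{formulas}
\begin{gathered}
\theta_b=\frac{n_b+\Delta\|b\|_2^2/n_b}K,\qquad MQ_b=\frac{\|b\|_2^2+n_b^2/\Delta}K,\\
d^TG^{-1}d=Q_b\Big(\frac{s\theta_b}{n_b}-1\Big).
\end{gathered}
\end{equation}
For $b=\one$ we have $\theta_b=1$ and $d=0$. We call $b$ admissible if either $b=\one$, or all $|b_i|\ge1$, $n_b>0$, $\theta_b<1$, and for some $\omega\in(0,1)$
\begin{equation}\label{adm}
\|b-\omega d\|_\infty<1,\qquad\omega\|b\|_\infty\|d\|_\infty<MQ_b,\qquad\omega^2d^TG^{-1}d<Q_b.
\end{equation}

\begin{lem}\label{vector}
There is an admissible $b$ with $\theta(\mu)\le\theta_b\le\min\{1,(1+10/s)\theta(\mu)\}$. If $\mu\le1/2$ or (\ref{grid}) holds, it can be chosen with $\theta_b=\theta(\mu)$.
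\end{lem}
\begin{proof}
For $\mu\le1/2$ take $b=\one$. Let $\mu>1/2$ and $n:=\sqrt{s\Delta}<s$. Then $\theta(\mu)=2n/K$ and $\mu=(1+n^2/s^2)^{-1}$. The bound $\theta_b\ge\theta(\mu)$ follows from (\ref{formulas}) whenever $\|b\|_2^2\ge s$.

A vector of signs with $n_b>0$ and $\theta_b<1$ satisfies (\ref{adm}) for small $\omega$. Take a vector of signs for which $n_b$ is the least integer that is at least $n$ and has the parity of $s$. Then
$$
\frac{\theta_b}{\theta(\mu)}=1+\frac{(n_b-n)^2}{2nn_b}\le1+\frac1n.
$$
In the case (\ref{grid}) we have $n_b=n$ and $\theta_b=\theta(\mu)<1$. In the case $n\ge s/10$ we use this vector if $\theta_b<1$, and $\one$ otherwise.

Let $n<s/10$. Start from a vector of signs whose sum $n_0\ge0$ is nearest to $n$, so that $|n-n_0|\le1$. If $n\ge n_0$, add $n-n_0$ in equal parts to its positive entries. Otherwise subtract $n_0-n$ in equal parts from its negative entries. The resulting $b$ has $|b_i|\ge1$, $n_b=n$ and $\|b\|_2^2\le s+3$. By (\ref{formulas}),
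$$
\theta_b\le\Big(1+\frac3{2s}\Big)\theta(\mu)\le\Big(2+\frac3s\Big)\frac ns<0.35,\qquad MQ_b\ge2\mu>1.98.
$$
We check (\ref{adm}) with $\omega=1/2$. The third condition holds because $s\theta_b/n\le3.5$. For $s=2$ we have $b=(1+n,-1)$. For $s\ge4$ there are at least two entries of each sign. In both cases $\|b\|_\infty\le3/2$, and the first two conditions follow. For $s=3$ we have $b=(1,1,n-2)$ and $\theta_b\le n$. Then $\|b+\theta_b\one\|_\infty<2$ and $\frac12\|b\|_\infty\|d\|_\infty\le2-n<2\mu$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{lower}.} Take $b$ from Lemma \ref{vector} and put $\theta_s:=\theta_b$, $\kappa:=t\theta_b$. Decreasing $a$, we may assume that $a=p/(2(2+p))$ with $p\le6/5$ and $\Theta(p)>\kappa$. Take $\chi$ from Lemma \ref{kernel}, and let $h:=T\chi$ with $h(0):=1$. Since $\chi$ is positive definite, there are vectors $F_m$, $m\ge1$, in a Hilbert space with
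$$
\ip{F_m}{F_j}=(mj)^{-a}\chi(\ln(j/m)).
$$
In particular, $\|F_m\|=m^{-a}$. Only large indices will be used. Below $o(1)$ denotes quantities that tend to zero uniformly as the least of the indices involved tends to infinity.

By (i), $\ip{F_m}{F_j}=\max(m,j)^{-2a}$ if $|\ln(j/m)|\le\zeta$. Therefore
$$
E_j:=\|F_{j-1}-F_j\|^2=(j-1)^{-2a}-j^{-2a}=2aj^{-2a-1}(1+o(1)).
$$
Put $u_j:=(F_{j-1}-F_j)/\sqrt{E_j}$ and $H_{m,j}:=\ip{F_{m-1}}{u_j}/\sqrt{E_m}$. For $|\ln(j/m)|\le3\zeta/4$ we have the exact relations
\begin{equation}\label{near}
\ip{u_m}{u_j}=\delta_{mj},\qquad H_{m,j}=\begin{cases}\sqrt{E_j/E_m}\le1,&j\ge m,\\0,&j<m.\end{cases}
\end{equation}
For arbitrary $m,j$ the definition of $T$ gives
$$
\ip{F_{m-1}}{F_{j-1}-F_j}=2a\int_{j-1}^j\big((m-1)y\big)^{-a-1/2}\,h\Big(\ln\frac y{m-1}\Big)dy.
$$
The function $h$ is bounded and uniformly continuous on each half-line. Hence
\begin{equation}\label{far}
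H_{m,j}=h(\ln(j/m))+o(1).
\end{equation}
It follows that for $j\ne m$
\begin{equation}\label{orth}
\ip{u_m}{u_j}=H_{m,j}-\sqrt{E_{m+1}/E_m}\,H_{m+1,j}=o(1).
\end{equation}

We now build the dictionary. Let $\omega$ be as in (\ref{adm}); for $b=\one$ take $\omega=1/2$. For a large integer $L$ put
$$
\omega_1:=\omega,\qquad\omega_2=\dots=\omega_L:=\frac{1-\omega}{L-1},\qquad\omega_l:=0\quad(l>L).
$$
Then $\Omega:=\sum\omega_l^2=\omega^2+O(1/L)$. The vectors $G^{-1/2}b$ and $G^{-1/2}d$ are orthogonal. So by the third condition in (\ref{adm}), or because $d=0$, the matrix
$$
G':=G-Q_b^{-1}\big(bb^T+\Omega\,dd^T\big)
$$
is positive semidefinite for large $L$. Also $G'c=0$. Fix $m_0$ much larger than $L$. For each $j>m_0$ take vectors $z_{j,1},\dots,z_{j,s}$ with Gram matrix $G'$, orthogonal to all $F_m$ and to all $z_{j',i}$ with $j'\ne j$. Define
$$
\varphi_{j,i}:=Q_b^{-1/2}\Big(b_iu_j-d_i\sum_{l=1}^L\omega_lu_{j-l}\Big)+z_{j,i},\qquad i=1,\dots,s.
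$$
We call these $s$ vectors the $j$th block. By (\ref{near}) the block has Gram matrix $G$. For $l\ge1$ we get from (\ref{orth})
$$
Q_b\ip{\varphi_{j,i}}{\varphi_{j+l,i'}}=-b_id_{i'}\omega_l+d_id_{i'}\sum_{r\ge1}\omega_r\omega_{r+l}+o(1).
$$
The modulus of the right side is at most $\omega\|b\|_\infty\|d\|_\infty+O(1/L)+o(1)$. So, for large $L$ and then large $m_0$, the vectors $\varphi_{j,i}$ form an $M$-coherent system of unit vectors.

Since $c^Td=0$ and $\sum c_iz_{m,i}=0$, we have $\sum c_i\varphi_{m,i}=Q_b^{1/2}u_m$. Thus $F_{m-1}-F_m$ lies in the span of the $m$th block. By (\ref{near}), $F_m$ is orthogonal to this block. So if the block is chosen for the residual $F_{m-1}$, the next residual is $F_m$.

We check that this choice is allowed. Denote
$$
Z_{j,i}:=\sqrt{Q_b/E_m}\,\ip{F_{m-1}}{\varphi_{j,i}}=b_iH_{m,j}-d_i\sum_{l=1}^L\omega_lH_{m,j-l}.
$$
By (\ref{near}), $|Z_{m,i}|=|b_i|\ge1$. We need $|Z_{j,i}|\le1/t$ for $j\ne m$. If $b=\one$, then $Z_{j,i}=H_{m,j}$ and $\kappa=t$. The bound follows from (\ref{near}) when $|\ln(j/m)|\le3\zeta/4$, and from (\ref{far}) and (ii) otherwise.

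Let $\theta_b<1$. If $j<m$ or $j\ge m+L$, then all the numbers $\ln((j-l)/m)$, $0\le l\le L$, lie on the same half-line. Hence
$$
Z_{j,i}=\theta_bh(\ln(j/m))+o(1).
$$
Here $\theta_b\sup|h|<1/t$, by (ii) and because $|h|\le1$ on $[0,\zeta]$. If $m<j<m+L$, then (\ref{near}) gives $Z_{j,i}=b_i-\omega'd_i+o(1)$ with $\omega'\in[\omega,1]$. The main term lies between $b_i-\omega d_i$ and $\theta_b$, and both of these have modulus less than $1$. So the required bound holds for large $m_0$.

It remains to treat the starting point. Take an integer $J\ge K$ and unit vectors $z_1,\dots,z_J$, orthogonal to all previous vectors, with mutual inner products $-1/(J-1)$. Their sum is zero. Add to the system the elements
$$
g_i:=\varepsilon F_{m_0}/\|F_{m_0}\|+\sqrt{1-\varepsilon^2}\,z_i,\qquad i=1,\dots,J.
$$
For small $\varepsilon>0$ the resulting system $\D$ is still $M$-coherent. By (i), for small $\varepsilon$ we also have
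$$
|\ip{F_{m-1}}{g_i}|\le C(m_0)\,\varepsilon\,m^{-a-1/2}\le\sqrt{E_m/Q_b},\qquad m>m_0.
$$
So all the above choices remain allowed. We identify the closed span of $\D$ with $\ell_2$. The element $f:=J^{-1}\sum g_i=\varepsilon m_0^aF_{m_0}$ belongs to $A_1(\D)$. We have constructed a realization with $f_m=\varepsilon m_0^aF_{m_0+m}$, and so $\|f_m\|=\varepsilon(1+m/m_0)^{-a}$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{div}.} We use the fact that many small projections can rotate a vector with little loss of norm. This device is standard in the theory of products of projections, see, for instance, \cite{KM}. At the critical coherence each of these projections can be hidden in a nearly dependent block of $s$ elements.

Let $e_1,e_2,\dots$ be orthonormal and $y_0:=e_1$. At stage $l=1,2,\dots$ turn a line from $\real e_l$ to $\real e_{l+1}$ in $2^l$ equal steps. Number all the steps consecutively, and let $y_m$ be the projection of $y_{m-1}$ onto the $m$th line. Then
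\begin{equation}\label{norm}
1\ge\|y_m\|\ge\prod_{l\ge1}\big(\cos(\pi2^{-l-1})\big)^{2^l}>0.
\end{equation}
Let $u_m$ be the unit vector along $y_{m-1}-y_m$, so that $y_m=y_{m-1}-\ip{y_{m-1}}{u_m}u_m$. Each $e_l$ is orthogonal to all but finitely many $y_m$. Hence for $j\ge1$ there is $\nu(j)\ge j$ such that $\ip{y_{m-1}}{u_j}=0$ for $m>\nu(j)$. Let $u_0$ be a unit vector orthogonal to all $e_l$.

Put $M:=1/(s-1)$ and $\tau:=tM/8$. For each $j\ge0$ take unit vectors $z_{j,1},\dots,z_{j,s}$ with mutual inner products $-M$. Their sum is zero. We take these families orthogonal to each other, to $u_0$ and to all $e_l$. Define
$$
r_m:=y_m+\sum_{j>m}\tau^jz_{j,1}\quad(m\ge0),\qquad
g:=\delta r_0+\sqrt{1-\delta^2\|r_0\|^2}\,u_0,
$$
$$
\varphi_{j,i}:=\varepsilon_ju_j+\sqrt{1-\varepsilon_j^2}\,z_{j,i}\qquad(j\ge0,\ 1\le i\le s).
$$
Here $\delta$ and $\varepsilon_j$ are small positive numbers, and $\varepsilon_j\le\tau^{\nu(j)+1}$ for $j\ge1$. Let $\D$ consist of $g$ and all $\varphi_{j,i}$, and identify its closed span with $\ell_2$.

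Inside the $j$th block the inner products equal $-M+(1+M)\varepsilon_j^2$. All other inner products of distinct elements are at most $\max(\sup_j\varepsilon_j,\delta\|r_0\|)$ in modulus. So $\D$ is $M$-coherent if the parameters are small. The Gram operator of the system $\{z_{j,i}\}\cup\{u_0\}$ has norm $1+M\le2$. We take the parameters so small that
$$
\|g-u_0\|^2+\sum_{j,i}\|\varphi_{j,i}-z_{j,i}\|^2\le(\sqrt3-\sqrt2)^2.
$$
Then $\|\sum c_i\psi_i\|^2\le3\sum c_i^2$ for any distinct $\psi_i\in\D$. By duality (\cite[Lemma 2.1]{LT2}), $\D$ is $(N,1/3)$-Bessel for all $N$.

Consider a step applied to $r_{m-1}$, $m\ge1$. For the $m$th block we have
$$
|\ip{r_{m-1}}{\varphi_{m,i}}|\ge M\tau^m\sqrt{1-\varepsilon_m^2}-\varepsilon_m\ge M\tau^m/2.
$$
For every other element of $\D$ the inner product with $r_{m-1}$ is at most $2\tau^{m+1}=tM\tau^m/4$ in modulus. Indeed, for a block $j>m$ it is at most $\tau^j+\varepsilon_j$. For $1\le j<m$ it is at most $\varepsilon_j\le\tau^{m+1}$ if $m\le\nu(j)$, and it vanishes otherwise. For $j=0$ it vanishes. Finally,
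$$
\ip{r_{m-1}}{g}=\delta\Big(\ip{y_{m-1}}{e_1}+\sum_{j\ge m}\tau^{2j}\Big),
$$
where the first term vanishes for $m\ge3$. So the bound holds for all $m$ if $\delta$ is small.

Consequently the $m$th block is allowed by step (1), and no other set is. Its span is $\real u_m\oplus\spn\{z_{m,1},\dots,z_{m,s}\}$. Hence the step takes $r_{m-1}$ to $r_m$.

Now put $f:=(\varphi_{0,1}+\varepsilon_0g)/2\in A_1(\D)$. As $\varepsilon_0\to0$, the inner products of $f$ with the elements of block $0$ tend to $1/2$ or $-M/2$. Its inner products with all other elements are at most $\varepsilon_0$ in modulus. So for small $\varepsilon_0$ the first step must choose block $0$. The span of this block contains $u_0$ and is orthogonal to $r_0$, whence $f_1=\varepsilon_0\delta r_0/2$. Therefore $f_m=\varepsilon_0\delta r_{m-1}/2$ for all $m\ge1$, and (\ref{norm}) gives $\inf_m\|f_m\|>0$. \hfill$\Box$

\end{document}
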